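# A COMPLEXITY CLASSIFICATION OF EXTREME EIGENVALUE PROBLEMS OVER ALGEBRAIC CONES OF BOUNDED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extreme eigenvalue problem, and with it the copositivity test, is easy over the Lorentz cone and hard over the nonnegative orthant. We identify the parameter responsible for this difference among all Cartesian products of algebraic cones of bounded degree, that is, of proper convex cones each defined by one irreducible form with integer coefficients. The parameter is the number $\rho$ of linear and quadratic forms needed to express the defining forms. Copositivity can be decided in time $L^{O(\rho^{O(1)})}$, where $L$ is the input length. Conversely, over every such cone, the copositivity test encodes the clique problem on graphs with $\Omega(\rho^{\Omega(1)})$ vertices. Under a circuit lower bound hypothesis for the clique problem, this characterizes the efficiently described families of these cones that admit quasi-polynomial or subexponential algorithms. For efficiently described families of nonsingular, or of permutation-invariant, algebraic cones of fixed degree, the test is polynomial in degree two, which is the Lorentz case, and coNP-hard under randomized reductions in every higher degree.

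**Key words.** eigenvalue complementarity problem, copositivity, Lorentz cone, hyperbolicity cone, computational complexity, slice rank

**AMS subject classifications.** 90C33, 90C60, 15A18, 14P10, 68Q17

## 1. Introduction.

Let $A\in\mathbb R^{n\times n}$ be symmetric, and let $K\subset\mathbb R^n$ be a proper cone, i.e., a closed convex pointed cone with nonempty interior. The *extreme eigenvalue problem* over $K$ asks for

$$\lambda_1(A,K)=\min\{x^{\mathrm T}Ax:\ \|x\|=1,\ x\in K\}.\tag{1.1}$$

This is the least $\lambda$ for which $K\ni x\perp Ax-\lambda x\in K^*$ has a nonzero solution, where $K^*$ is the dual cone. The matrix $A$ is *$K$-copositive* when $\lambda_1(A,K)\ge0$. Testing copositivity of $A-\lambda I$ and bisecting on $\lambda$ gives (1.1) to any number of digits.

Zhang, Shen, Yang, and Júdice [22] solve (1.1) over the Lorentz cone by a Lanczos method. They contrast this with the orthant, where the copositivity test is coNP-complete [16]. They also note that their method covers cones of revolution, and they propose products of Lorentz cones as a next step. We address the question behind these observations: over which cones can (1.1) be solved efficiently by any method at all? We work in the following class.

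DEFINITION 1.1. *A proper cone $K$ is* algebraic of degree $d$ *if some form $P$ of degree $d$, irreducible over $\mathbb R$, is positive on $\operatorname{int}(K)$ and zero on $\operatorname{bd}(K)$.*

Examples are the half-line, Lorentz cones of dimension at least three, $p$th-order cones for even $p$ in those dimensions, and pointed hyperbolicity cones of irreducible forms.

DEFINITION 1.2. *The* quadratic rank *$\rho(P)$ is the least number of real forms $q_1,\dots,q_\rho$ of degree one or two such that $P\in\mathbb R[q_1,\dots,q_\rho]$. For a product $K=K_1\times\dots\times K_r$ of algebraic cones with defining forms $P_i$, put $\rho(K)=\sum_i\rho(P_i)$.*

Always $\rho(K)\le n$. The Lorentz cone has rank $1$, a product of $r$ Lorentz cones has rank $r$, and the orthant has rank $n$.

The known positive results concern problems presented by few quadratic forms. Barvinok [2] and Grigoriev and Pasechnik [12] solve such systems in polynomial time, and Bienstock [5] derived polynomial solvability of quadratic programs with a fixed number of quadratic constraints, one of them ellipsoidal. Negative results are known for particular sets, such as the orthant [15, 16] and $\ell_p$ balls [13]. Bhattiprolu, Lee, and Naor [4] study general convex bodies, but for constant-factor approximation. Other work [8, 18, 20] excludes exact semidefinite descriptions, which does not exclude efficient algorithms.

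We prove a converse to the positive results: in our class, every cone that cannot be written with few quadratic forms is hard. We know of no earlier theorem of this kind.

Fix a degree bound $e\ge2$. A *description* of $K=K_1\times\dots\times K_r$ consists of defining forms $P_i$ of degree at most $e$ with integer coefficients, and integer points $c_i\in\operatorname{int}(K_i)$. Descriptions are assumed to be valid. We write $L\ge n$ for the total bit length of the input.

THEOREM 1.1. *Let $K$ be a product of algebraic cones of degree at most $e$, given by a description, and let $\rho=\rho(K)$.*

(i) *A deterministic algorithm decides whether a rational matrix is $K$-copositive in time $L^{O(\rho^{2e})}$. It is given neither $\rho$ nor the forms $q_j$.*

(ii) *Let $G$ be a graph with $\nu\ge2$ vertices, where $(e\nu)^{90e}\le\rho$, and let $2\le\kappa\le\nu$ be an integer. A randomized algorithm computes, in expected polynomial time and without error, a rational matrix that is $K$-copositive if and only if $G$ has no clique of size $\kappa$.*

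In (ii) the cone is prescribed in advance, and only the matrix depends on the graph.

By a *family* we mean a sequence of such products $K^{(n)}\subset\mathbb R^n$, defined for all large $n$, with descriptions computable in time polynomial in $n$. Part (c) below uses the following hypothesis.

**(H)** For some $\epsilon>0$ and all large $\nu$, the clique problem on $\nu$ vertices requires Boolean circuits of size at least $2^{\nu^\epsilon}$.

COROLLARY 1.2. *Consider the copositivity test over a family, and put $\rho_n=\rho(K^{(n)})$.*

(a) *If $\rho_n$ is bounded, the test is in* P.

(b) *If $\rho_n\ge n^{\alpha}$ for some $\alpha>0$ and all large $n$, the test is* coNP-*hard under zero-error randomized reductions.*

(c) *Assume* (H). *The test has a quasi-polynomial algorithm if and only if $\rho_n\le(\log n)^{O(1)}$. It has an algorithm with running time $2^{L^{o(1)}}$ if and only if $\rho_n\le n^{o(1)}$.*

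For two natural classes nothing lies between (a) and (b). Call an algebraic cone *nonsingular* if $\nabla P$ has no complex zero other than the origin.

COROLLARY 1.3. *Consider a family of algebraic cones of fixed degree $d\ge2$, each of which is nonsingular or invariant under coordinate permutations. If $d=2$, the cones are linear images of Lorentz cones and the copositivity test is in* P. *If $d\ge3$, the test is* coNP-*hard under zero-error randomized reductions.*

Section 2 shows that the quadratic rank is governed by third derivatives. Section 3 turns this into the algorithm. Section 4 shows that a cone of large rank has linear sections realizing arbitrary cubic perturbations of a Lorentz cone, and deduces hardness. The corollaries are proved in section 5, and section 6 states the limits of the results.

**Notation.** Norms are Euclidean, and $Z^\dagger$ is the pseudoinverse of $Z$. We write $\partial_w$ for the derivative in the direction $w$, and $D^jP(x)$ for the $j$th differential. A form and its symmetric multilinear form share a letter, so that $T(y)=T(y,y,y)$. Implied constants and exponents may depend on $e$. Standard facts on quantifier elimination and on computing with real algebraic numbers can be found in [3].

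## 2. Breaking down the defining form.

### 2.1. Preliminary results.

Let $K\subset\mathbb R^n$, $n\ge2$, be an algebraic cone. Its boundary has dimension $n-1$, so two coprime complex forms cannot both vanish on it. Hence $P$ is unique up to a positive factor. It is also irreducible over $\mathbb C$, since otherwise it would be a multiple of a product of two coprime conjugate forms.

We use two measures of the size of a cubic form $T$. Its *slice rank* $\operatorname{sr}(T)$ is the least $s$ such that $T=\sum_{a=1}^s\ell_aQ_a$, with complex linear forms $\ell_a$ and quadratic forms $Q_a$. Slice rank is subadditive.

A tuple $u_1,\dots,u_m$ is *free* for $T$ if the $m(m+1)/2$ linear forms

$$T(u_i,u_j,\cdot),\qquad 1\le i\le j\le m,$$

are linearly independent. We say that $T$ is *$m$-free* if such a tuple exists. Freeness is the nonvanishing of a minor. It is therefore an open condition, and a real cubic is $m$-free over $\mathbb R$ exactly when it is $m$-free over $\mathbb C$.

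LEMMA 2.1. (i) *If $m>2\operatorname{sr}(T)$, then $T$ is not $m$-free.*

(ii) *For every real form $P$ and every $x$, we have $\operatorname{sr}(D^3P(x))\le\rho(P)$.*

*Proof.* For (i), all the forms $T(u_i,u_j,\cdot)$ lie in the span of the $\ell_a$ and the $Q_a(u_i,\cdot)$. This span has dimension at most $s(m+1)<m(m+1)/2$.

For (ii), expand $P(x+y)=\Phi(q_1(x+y),\dots,q_\rho(x+y))$. Every term of degree three in $y$ contains one of the linear factors $Dq_a(x)y$. ∎

### 2.2. Recovering a form from its derivatives.

Let $P$ have degree $d$, and let $W=(w_1,\dots,w_M)$ be a tuple of vectors. For $1\le j\le d$, put

$$\mathcal D_j(W)=\operatorname{span}\{\partial_{w_{i_1}}\cdots\partial_{w_{i_{d-j}}}P\}.$$

This is a space of forms of degree $j$, and $\mathcal D_d(W)$ is spanned by $P$.

THEOREM 2.1. *Let $\Bbbk$ be $\mathbb R$ or $\mathbb C$, and let $P$ be a form of degree $d\ge3$ on $\Bbbk^n$. Let $m\ge1$, $N=m(m+1)/2$, and $M=m+N$. Suppose that $D^3P(x)$ is not $m$-free for any $x\in\Bbbk^n$. Then there is a nonzero polynomial $\Delta$ of degree at most $dN$ in the entries of $W$ such that*

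$$\Delta(W)\ne0\quad\Longrightarrow\quad P\in\Bbbk[\mathcal D_1(W),\mathcal D_2(W)].\tag{2.1}$$

*In particular, for $\Bbbk=\mathbb R$ we have $\rho(P)\le(2m^2)^d$.*

*Proof.* For a pair $\pi=(i,i')$ with $i\le i'$, consider the linear form

$$\ell_\pi(y)=P(x,\dots,x,u_i,u_{i'},y).$$

Choose a maximal set $I$ of pairs whose forms are linearly independent over the rational function field $\Bbbk(x,u_1,\dots,u_m)$. By hypothesis $a=|I|<N$, so there is a pair $\pi_0=(i,i')$ outside $I$. With further variable vectors $v_1,\dots,v_a$, set

$$\Delta=\det\big(\ell_\pi(v_b)\big)_{\pi\in I,\ b\le a}.$$

This is a nonzero polynomial of degree at most $dN$ in $1+m+a\le M$ vectors. Cramer's rule gives the polynomial identity

$$\Delta\,\ell_{\pi_0}(y)=\sum_{\pi\in I}\Delta_\pi\,\ell_\pi(y),\tag{2.2}$$

where $\Delta_\pi$ is obtained from $\Delta$ by replacing the row $\pi$ with the row $\pi_0$.

Fix $W=(x^0,u^0,v^0,\dots)$ with $\Delta(W)\neq0$. Let $F$ be the span of its vectors, and write $\mathcal D_j=\mathcal D_j(W)$. The points $x\in F$ with $\Delta(x,u^0,v^0)\ne0$ are Zariski dense in $F$. By polarization, $\mathcal D_j$ is spanned by the forms

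$$y\mapsto P(\underbrace{x,\dots,x}_{d-j},\underbrace{y,\dots,y}_{j})\tag{2.3}$$

for these points $x$. Fix one such point. In (2.2), substitute

$$x\to x+\tau y,\qquad u_l\to u_l^0+\sigma_ly,\qquad v_b\to v_b^0,$$

with formal variables $\tau,\sigma_1,\dots,\sigma_m$.

In each entry $\ell_\pi(v_b)$, a monomial of degree $b'\ge1$ in these variables has its coefficient in $\mathcal D_{b'}$. The constant term of $\Delta$ is a nonzero scalar. Therefore $\theta_\pi=\Delta_\pi/\Delta$ is a formal power series whose coefficients of degree $b'$ belong to $\Bbbk[\mathcal D_1,\dots,\mathcal D_{b'}]$. Similarly, the coefficients of degree $b'$ in $\ell_\pi(y)$ belong to $\mathcal D_{b'+1}$.

For $3\le j\le d$, compare the coefficients of $\sigma_i\sigma_{i'}\tau^{j-3}$ in

$$\ell_{\pi_0}(y)=\sum_{\pi\in I}\theta_\pi\ell_\pi(y).$$

On the left we obtain $\binom{d-3}{j-3}$ times the form (2.3). On the right, the constant terms of the $\theta_\pi$ contribute nothing, because for $\pi\ne\pi_0$ no monomial of $\ell_\pi(y)$ is divisible by $\sigma_i\sigma_{i'}$. Every other contribution is a coefficient of $\theta_\pi$ of some degree $b'\in[1,j-1]$, multiplied by an element of $\mathcal D_{j-b'}$. Consequently

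$$\mathcal D_j\subset\Bbbk[\mathcal D_1,\dots,\mathcal D_{j-1}]\qquad(3\le j\le d).$$

Induction on $j$ proves (2.1). The number of generators is at most $M^{d-1}+M^{d-2}\le M^d\le(2m^2)^d$. ∎

*Remark 2.1.* Let $P\neq0$ be real of degree $d\ge3$, and let $s=\max_x\operatorname{sr}(D^3P(x))$. Lemma 2.1 and Theorem 2.1, with $m=2s+1$, give

$$s\le\rho(P)\le(18s^2)^d.$$

The principle that a form either decomposes or has nearly arbitrary restrictions is known from [6, 10, 14]; see also [1]. Solving a determinantal identity for its highest term is in the spirit of [6, 11], and expressing a polynomial through a few derivatives has a finite-field precedent in [9]. What our application needs, and Theorem 2.1 supplies, is a polynomial number of explicit generators, all of degree at most two.

### 2.3. Free points of the hypersurface.

LEMMA 2.2. *If a cubic form $T$ is not $m$-free, then $\operatorname{sr}(T)\le4m^4$.*

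*Proof.* Apply Theorem 2.1 with $d=3$. Every cubic in $\mathbb C[\mathcal D_1,\mathcal D_2]$ lies in the ideal generated by $\mathcal D_1$, and $\dim\mathcal D_1\le M^2\le4m^4$. ∎

PROPOSITION 2.1. *Let $P$ define an algebraic cone of degree $d\le e$, and suppose that*

$$\rho(P)>(16em^4)^{2e}.\tag{2.4}$$

*Then $X=\{x\in\mathbb C^n:P(x)=0\}$ has a smooth point $x$ at which the restriction of $D^3P(x)$ to $\ker DP(x)$ is $m$-free.*

*Proof.* Since $\rho(P)>1$, we have $d\ge3$. Suppose there is no such point. Restriction to a hyperplane lowers slice rank by at most one. Lemma 2.2 therefore gives $\operatorname{sr}(D^3P(x))\le5m^4$ at every smooth point of $X$.

A generic line meets $X$ in $d$ distinct smooth points. Along the line, $D^3P$ is a polynomial of degree at most $d-3$, so each of its values is a linear combination of its values at those points. Thus $\operatorname{sr}(D^3P(x))\le5em^4$ for generic $x\in\mathbb C^n$.

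By Lemma 2.1(i) and openness of freeness, $D^3P(x)$ is not $11em^4$-free for any $x$. Theorem 2.1 now gives $\rho(P)\le(242e^2m^8)^e$, contrary to (2.4). ∎

## 3. An algorithm for cones of small rank.

### 3.1. Equations over quadratic maps.

We use the following consequence of the sampling algorithm of Grigoriev and Pasechnik [12].

LEMMA 3.1. *Let $\mathbf Q:\mathbb R^a\to\mathbb R^b$ have polynomial components of degree at most two, and let $p$ be a polynomial of degree $D\ge2$ in $b$ variables. If the coefficients are rational, of total bit length $\ell$, then solvability of $p(\mathbf Q(x))=0$ over $\mathbb R$ can be decided in time $(Da)^{O(b)}\ell^{O(1)}$.*

By convexity and Definition 1.1,

$$x_i\in\operatorname{int}(K_i)\iff P_i((1-t)c_i+tx_i)>0\ \text{ for all }t\in[0,1].\tag{3.1}$$

The polynomials in $t$ of degree at most $e$ that are positive on $[0,1]$ form a semialgebraic subset of $\mathbb R^{e+1}$. Fix a representation of this set as a finite union of systems of integer polynomial equations and strict inequalities. The representation depends only on $e$.

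### 3.2. Algorithmic framework.

**Algorithm 3.1** Copositivity test over $K=K_1\times\dots\times K_r$

Input: a description of $K$ and a rational symmetric matrix $A$.

Output: whether $A$ is $K$-copositive.

1. If $\deg P_i\le2$, use $P_i$ as its own generator.
2. For each remaining $P_i$ and $m=1,2,\dots$, let $N,M$ be as in Theorem 2.1. Enumerate the tuples $W$ with at most $eN$ nonzero entries, all in $\{1,\dots,eN\}$. Stop when linear algebra expresses $P_i$ as a polynomial in the derivatives spanning $\mathcal D_1(W)$ and $\mathcal D_2(W)$.
3. Using (3.1), write the condition "$x\in\operatorname{int}(K)$ and $x^{\mathrm T}Ax<0$" as a union of systems $\{f_a=0,\ g_b>0\}$.
4. For each system, apply Lemma 3.1 to $\sum_af_a^2+\sum_b(g_bs_b^2-1)^2=0$, with new variables $s_b$. Answer "copositive" if none of these equations is solvable.

*Proof of Theorem 1.1(i).* Correctness follows from (3.1) and the density of $\operatorname{int}(K)$ in $K$.

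A nonzero polynomial of degree at most $D$ is nonzero at some point with at most $D$ nonzero coordinates, all in $\{1,\dots,D\}$. Indeed, retain only the variables of one of its monomials, and evaluate on the grid $\{0,\dots,D\}$ in those variables. Hence, by Lemma 2.1 and Theorem 2.1, step 2 stops with $m\le2\rho(P_i)+1$.

Each trial solves a linear system of polynomial size, because $e$ is fixed and $m\le2n+1$. So step 2 costs $L^{O(\rho^2)}$. It returns at most $18^e\rho^{2e}$ generators in total.

For each generator $q$, the coefficients of $q((1-t)c_i+tx_i)$ are affine functions of $q(x_i)$ and $Dq(c_i)x_i$. Thus each equation in step 4 has bounded degree in $O(\rho^{2e})$ functions of degree at most two: these two functions for each generator, the form $x^{\mathrm T}Ax$, and the $O(r)$ variables $s_b$. There are $2^{O(r)}$ equations, and $r\le\rho$. Lemma 3.1 gives the stated bound. ∎

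## 4. Hardness analysis.

### 4.1. Linear sections.

A penalty term transfers an instance from a linear section of $K$ to $K$ itself.

LEMMA 4.1. *Let $K$ be given by a description. Let $Z$ be a rational matrix of full column rank, and let $y_0$ be a rational vector with $Zy_0\in\operatorname{int}(K)$. Put $K'=\{y:Zy\in K\}$. Given a rational symmetric $B$ and a rational $\gamma>0$, one can compute in polynomial time a rational matrix $A$ with the following properties:*

(i) *if $B$ is not $K'$-copositive, then $A$ is not $K$-copositive;*

(ii) *if $B-\gamma I$ is $K'$-copositive, then $A$ is $K$-copositive.*

*Proof.* Take $A=(Z^\dagger)^{\mathrm T}BZ^\dagger+\Lambda(I-ZZ^\dagger)$, with $\Lambda$ chosen below. Since $Z^{\mathrm T}AZ=B$, (i) holds.

The values of the $P_i$ at $Zy_0$ are positive rationals of polynomial length. A Lipschitz bound gives a rational $\varrho>0$ of polynomial length such that they stay positive on the closed ball of radius $\varrho$ about $Zy_0$. This ball lies in $K$.

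For $x\in K$, put $y=Z^\dagger x$, $t=\|x-Zy\|$, and $y'=y+(t/\varrho)y_0$. Then $y'\in K'$, because

$$Zy'=x+\big[(t/\varrho)Zy_0+(Zy-x)\big]$$

is a sum of two elements of $K$. With $s=\|y_0\|/\varrho$, the hypothesis of (ii) gives

$$y^{\mathrm T}By\ge\gamma\|y'\|^2-2\|B\|\|y'\|st-\|B\|s^2t^2\ge-\big(\|B\|^2/\gamma+\|B\|\big)s^2t^2.$$

Since $x^{\mathrm T}Ax=y^{\mathrm T}By+\Lambda t^2$, any $\Lambda\ge(\|B\|^2/\gamma+\|B\|)s^2$ suffices. ∎

### 4.2. Null subspaces of a cubic.

That odd forms in many variables vanish on large subspaces goes back to Birch [7]. We need a constructive version with a polynomial bound.

LEMMA 4.2. *Let $T$ be a cubic form on a Euclidean space of dimension $4k^4$. There are orthonormal vectors $z_1,\dots,z_k$ with $T(z_a,z_b,z_c)=0$ for all $a,b,c$. For rational $T$, rational vectors satisfying these relations and the orthonormality relations up to an error $\eta$ can be computed in time polynomial in the input length and $\log(1/\eta)$.*

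*Proof.* Let $h=k(k+1)$. Successively choose orthonormal vectors $f_1,\dots,f_h$ with

$$T(f_i,f_j,f_l)=0\qquad\text{whenever }i,j<l.\tag{4.1}$$

Each new vector must satisfy fewer than $h(h+1)/2\le4k^4$ homogeneous linear conditions, so this is possible.

Divide the list into $k$ consecutive blocks of length $k+1$. For $b=k,k-1,\dots,1$, choose a unit vector $z_b$ in the span of block $b$ such that

$$T(z_b,z_c,z_c)=0\quad(c>b),\qquad T(z_b)=0.$$

The linear conditions leave a space of dimension at least two, and an odd continuous function has a zero on a circle. The remaining relations, those with $a\le b<c$, follow from (4.1).

For the computational statement, form the linear conditions from the previously rounded vectors and solve them exactly. Solve the cubic equation by bisection along a half circle. Normalize and round each new vector. Every condition is imposed directly on vectors already rounded, so errors do not compound: all residuals are at most $k^{O(1)}(1+\|T\|)$ times the rounding unit. ∎

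### 4.3. Finding a free boundary point.

In this subsection and the next, $K$ is a single algebraic cone with description $(P,c)$. Put $N=m(m+1)/2$.

An *$m$-frame* consists of a point $x_0\in\operatorname{bd}(K)$ with $\partial_cP(x_0)\ne0$, and vectors $u_1,\dots,u_m,v_1,\dots,v_N$ in $H=\ker DP(x_0)$, such that the $N\times N$ matrix

$$\big(D^3P(x_0)(u_i,u_j,v_b)\big)_{i\le j,\ b\le N}\tag{4.2}$$

is nonsingular.

LEMMA 4.3. *Assume (2.4). A polynomial-time randomized trial finds an $m$-frame with probability at least $1/2$, and its success can be checked exactly. The entries of the frame have polynomial length and lie in a real number field of degree at most $e$.*

*Proof.* Put $\Pi_xu=\partial_cP(x)u-\partial_uP(x)c$. When $\partial_cP(x)\ne0$, the map $\Pi_x$ has image $\ker DP(x)$. Define

$$\Gamma(x,u,v)=\partial_cP(x)\det\big(D^3P(x)(\Pi_xu_i,\Pi_xu_j,\Pi_xv_b)\big).$$

This polynomial has degree at most $5eN$.

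The form $\partial_cP$ is positive at $c$ and has smaller degree than $P$. It therefore does not vanish identically on the irreducible hypersurface $X$. By Proposition 2.1 and openness of freeness, there are $u,v$ for which $\Gamma(\cdot,u,v)$ does not vanish identically on $X$.

For these $u,v$, the set $X\cap\{\Gamma=0\}$ has codimension at least two in $\mathbb C^n$. A generic line $c+ta$ misses it and has $P(a)\ne0$. Hence

$$R(a,u,v)=\operatorname{Res}_t\big(P(c+ta),\,\Gamma(c+ta,u,v)\big)$$

is a nonzero polynomial. Its degree is at most $10e^2N$.

Draw all entries of $a,u,v$ independently and uniformly from $\{1,\dots,20e^2N\}$. Then $R\neq0$ with probability at least $1/2$, by the Schwartz–Zippel lemma [21].

Since $K$ contains no line, $P(c+ta)$ has a real root. Let $t_0$ be a real root of least absolute value. Then $x_0=c+t_0a$ lies on $\operatorname{bd}(K)$. If $R\ne0$, the point $x_0$ and the vectors $\Pi_{x_0}u_i,\Pi_{x_0}v_b$ form a frame. All computations, including the test $\Gamma\neq0$, take place in $\mathbb Q(t_0)$ and have polynomial cost. ∎

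Given a frame, write

$$P(x_0+h)=F_1(h)+F_2(h)+F_3(h)+\cdots,$$

where $F_j$ is homogeneous of degree $j$. Since $x_0+tc\in\operatorname{int}(K)$ for $t>0$, we have $F_1(c)>0$. Put $\bar c=c/F_1(c)$ and $Q=-F_2|_H$.

LEMMA 4.4. *The form $Q$ is positive definite on $E=\operatorname{span}(u_1,\dots,u_m)$.*

*Proof.* Because $\bar c\in\operatorname{int}(K)$ and $K$ is pointed, there is a finite convex function $\varphi$ on $H$, with $\varphi(0)=0$, such that

$$K=\{x_0+y+t\bar c:\ y\in H,\ t\ge\varphi(y)\}.$$

The equation $P(x_0+y+\varphi(y)\bar c)=0$ and the implicit function theorem show that $\varphi$ is analytic near zero, with

$$\varphi(y)=Q(y)-F_3(y)-2F_2(y,\bar c)Q(y)+O(\|y\|^4).$$

Thus $Q$ is positive semidefinite.

Suppose $Q(u)=0$, so that $Q(u,\cdot)=0$. The nonnegative function $y\mapsto D^2\varphi(y)(u,u)$ vanishes at zero, and hence so does its derivative. The expansion then gives $F_3(u,u,\cdot)=0$ on $H$. For $u\in E$, nonsingularity of (4.2) forces $u=0$. ∎

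### 4.4. Cubic perturbations of the Lorentz cone.

We now magnify the boundary near $x_0$. Expansions at a generic point were used by Scheiderer [20] to obstruct semidefinite representations. Here they produce hard instances.

In this subsection, the factors implicit in $O(\cdot)$ are at most $2^{L^{C}}$, for a constant $C$ depending only on $e$. They are independent of $\delta$. The phrase "$\delta$ is small" means $0<\delta\le2^{-L^{C'}}$ for a sufficiently large constant $C'$ of the same kind.

PROPOSITION 4.1. *Let a $4k^4$-frame from Lemma 4.3 be given. Let $T$ be a cubic form on $\mathbb R^k$ with coefficients in $\{0,1\}$, and put $\mu=\max_{\|p\|=1}T(p)$. For small rational $\delta$, one can compute in polynomial time a rational affine map $p\mapsto x(p)$ and a rational quadratic polynomial $g$ with the following properties. The point $x(0)$ is in $\operatorname{int}(K)$, the set $\Omega=\{p:x(p)\in K\}$ lies in the ball of radius $2$, and*

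$$\min_{p\in\Omega}g(p)=-\delta^3\mu+O(\delta^4).\tag{4.3}$$

*Proof.* The matrix (4.2) and the Gram matrix of $Q$ on $u_1,\dots,u_m$, where $m=4k^4$, are nonsingular. Their entries have polynomial length in a field of bounded degree. These matrices and their inverses therefore have norm $O(1)$ in the above sense.

Apply Lemma 4.2 to $F_3$ on the Euclidean space $(E,Q)$, using sufficiently accurate approximations to an orthonormal basis and to the coefficients. We obtain $z_1,\dots,z_k\in E$ such that $Up=\sum_ap_az_a$ satisfies $\|U\|=O(1)$ and

$$Q(z_a,z_b)=\delta_{ab}+O(\delta^2),\qquad F_3(Up)=O(\delta^2).$$

Here $\delta_{ab}$ is the Kronecker symbol, and all estimates are for $\|p\|\le2$.

Write $T(p)=\sum_ap_aT_a(p)$, with quadratic forms $T_a$. By (4.2), there are vectors $\psi_a\in\operatorname{span}(v_1,\dots,v_N)$ of norm $O(1)$ such that

$$3F_3(u,u,\psi_a)=T_a\big(Q(u,z_1),\dots,Q(u,z_k)\big)\qquad\text{for all }u\in E.$$

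Put $Vp=Up+\delta\sum_ap_a\psi_a$. Then $Vp\in H$, and

$$Q(Vp)=\|p\|^2+O(\delta),\qquad F_3(Vp)=\delta T(p)+O(\delta^2).$$

Now define

$$h(p)=\delta^2Vp+\delta^4\bar c,\qquad x(p)=x_0+h(p),\qquad g(p)=\delta^{-4}(F_1+F_2)(h(p)).$$

We have $F_1(h(p))=\delta^4$ and $F_3(h(p))=\delta^7T(p)+O(\delta^8)$. All higher terms are $O(\delta^8)$. Therefore

$$g(p)=1-\|p\|^2+O(\delta),\qquad\delta^{-4}P(x(p))=g(p)+\delta^3T(p)+O(\delta^4).\tag{4.4}$$

The cone contains a ball about $\bar c$ of some radius $\varrho$ with $\varrho^{-1}=O(1)$. It hence contains the ball of radius $\delta^4\varrho$ about $x(0)$. We may thus round the coefficients of $x(p)$ and $g$ to rationals within $\delta^8$, while preserving both (4.4) and $x(0)\in\operatorname{int}(K)$.

The set $\Omega$ is closed and convex, with zero in its interior. By (4.4), $P(x(p))<0$ when $\|p\|=2$, so $\Omega$ lies inside that sphere.

On $\Omega$ we have $P(x(p))\ge0$. Then (4.4) gives $\|p\|\le1+O(\delta)$, and since $\mu\ge0$,

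$$g(p)\ge-\delta^3T(p)-O(\delta^4)\ge-\delta^3\mu-O(\delta^4).$$

Conversely, follow the ray through a maximizer of $T$ until it leaves $\Omega$. At the exit point $P(x(p))=0$. Thus $\|p\|=1+O(\delta)$ and $g(p)=-\delta^3\mu+O(\delta^4)$. ∎

### 4.5. The reduction.

*Proof of Theorem 1.1(ii).* Let $\omega$ be the clique number of $G$. It suffices to construct a matrix for a product of some of the factors of $K$, since padding with zeros preserves copositivity and its failure.

*Case 1: $r\ge\nu$.* Use the first $\nu$ factors and $Zy=(y_1c_1,\dots,y_\nu c_\nu)$. Then $K'=\mathbb R^\nu_+$, and $y_0$ can be the vector of ones.

Let $J$ be the matrix of ones and $A_G$ the adjacency matrix. The Motzkin–Straus theorem [15] states that $y^{\mathrm T}(J-A_G)y$ has minimum $1/\omega$ on the standard simplex. Put

$$B=(\kappa-\tfrac12)(J-A_G)-J.$$

If $\omega\ge\kappa$, then $B$ is not copositive. If $\omega<\kappa$, then $B-I/(2\nu)$ is copositive. Lemma 4.1 finishes this case.

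*Case 2: $r<\nu$.* Put $k=\nu^2$ and $m=4k^4=4\nu^8$. Some factor satisfies (2.4), because

$$\max_i\rho(P_i)>\rho/\nu\ge(e\nu^{44})^{2e}\ge(16em^4)^{2e}.$$

Repeat the trial of Lemma 4.3 on all factors until one succeeds, and work with that factor. This takes expected polynomial time. It is the only random step, and it depends only on $K$ and $\nu$.

Following Nesterov [17], consider

$$T(\xi,\zeta)=\sum_{\{i,j\}\text{ an edge of }G}\zeta_{ij}\xi_i\xi_j,$$

padded with unused variables to a cubic on $\mathbb R^k$. By Cauchy–Schwarz and the Motzkin–Straus theorem, its squared maximum for fixed $\|\xi\|$ and $\|\zeta\|$ is $\frac12(1-1/\omega)\|\xi\|^4\|\zeta\|^2$. Its maximum on the unit sphere is therefore $\mu_\omega$, where

$$\mu_j=\sqrt{\tfrac2{27}(1-1/j)}.$$

We have $\mu_\kappa-\mu_{\kappa-1}\ge1/(8\nu^2)$. Put $\eta=1/(20\nu^2)$, and choose a rational $t$ of polynomial length in $[\mu_{\kappa-1}+\eta,\ \mu_\kappa-\eta]$.

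Apply Proposition 4.1, with $\delta$ of polynomial length and so small that the error in (4.3) is at most $\delta^3\eta/2$. Let $Z(\alpha,p)$ be the linear homogenization of $x(p)$, and let $B(\alpha,p)$ be the quadratic homogenization of $g(p)+\delta^3t$.

The convex cone $K'=Z^{-1}(K)$ has the slice $\Omega$ at $\alpha=1$. Since $\Omega$ is bounded, the only point of $K'$ with $\alpha=0$ is the origin. There is also no point with $\alpha<0$: adding $|\alpha|(1,p')$ to it for two different $p'\in\Omega$ would give two points with $\alpha=0$. Hence $K'$ is the cone over $\{1\}\times\Omega$. It contains $\ker Z$ and no line, so $Z$ is injective.

If $\omega\ge\kappa$, then (4.3) shows that $B$ is not $K'$-copositive. If $\omega<\kappa$, then on $K'$

$$B(\alpha,p)\ge\tfrac12\delta^3\eta\,\alpha^2\ge\tfrac1{10}\delta^3\eta\,\|(\alpha,p)\|^2.$$

Lemma 4.1, with $y_0=(1,0)$ and $\gamma=\delta^3\eta/10$, completes the proof. ∎

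## 5. Consequences and examples.

### 5.1. General families.

*Proof of Corollary 1.2.* Part (a) and both sufficiency statements in (c) follow from Theorem 1.1(i). For (b), given a graph on $\nu$ vertices, choose $n$ polynomial in $\nu$ with $\rho_n\ge(e\nu)^{90e}$, and apply Theorem 1.1(ii).

For necessity in (c), suppose the test runs in time $\mathcal T(L)$, where $\mathcal T$ is nondecreasing. Put $\nu=\lfloor\rho_n^{1/(90e)}/e\rfloor$. If $\nu\ge2$, fix a successful outcome of the random step in the reduction. The reduction and the test then give a circuit for the clique problem on $\nu$ vertices, of size polynomial in $n$ and $\mathcal T(n^{O(1)})$. By (H),

$$\rho_n\le\big(\log n+\log\mathcal T(n^{O(1)})\big)^{O(1)}$$

for all large $n$. Both statements follow. ∎

### 5.2. Nonsingular and permutation-invariant cones.

PROPOSITION 5.1. *Let $K\subset\mathbb R^n$ be an algebraic cone of degree $d\ge3$.*

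(i) *The rank $\rho(K)$ is at least the codimension of $\{x\in\mathbb C^n:\nabla P(x)=0\}$. In particular, $\rho(K)=n$ if $K$ is nonsingular.*

(ii) *If $K$ is invariant under coordinate permutations, then $\rho(K)\ge(n-3d)/2$.*

*Proof.* For (i), write $P=\Phi(q_1,\dots,q_\rho)$, keeping only the terms of degree $d$ in $x$. Since $d\ge3$, each term has at least two factors $q_a$. Thus $\nabla P$ vanishes on the common zero set of the $q_a$, which has codimension at most $\rho$.

For (ii), we may assume $n>3d$. Uniqueness of $P$ up to a positive factor shows that $P$ is symmetric. Hence $P=\Phi(s_1,\dots,s_d)$ in the algebraically independent power sums $s_j=\sum_ix_i^j$.

A form in $s_1,s_2$ alone factors over $\mathbb C$ into forms of degree at most two. Since $P$ is irreducible over $\mathbb C$, the polynomial $\Phi$ must involve some $s_j$ with $j\ge3$. Choose $x$ with distinct coordinates at which the corresponding partial derivative $\Phi_j$ is nonzero.

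Modulo the $d$ linear forms $Ds_l(x)y$, the cubic $D^3P(x)(y,y,y)$ equals

$$\sum_ia_iy_i^3,\qquad a_i=\sum_{l=3}^dl(l-1)(l-2)\,\Phi_l\,x_i^{l-3}.$$

At most $d-3$ of the $a_i$ vanish, so the singular locus of this diagonal cubic has codimension at least $n-d$. By Lemma 2.1(ii), its slice rank is at most $\rho(K)+d$.

A cubic $\sum_{a\le s}\ell_aQ_a$ is singular wherever all $\ell_a$ and $Q_a$ vanish, which is a set of codimension at most $2s$. Therefore $n-d\le2(\rho(K)+d)$. ∎

*Proof of Corollary 1.3.* For $d=2$, the interior of $K$ is a component of $\{P>0\}$. Since $K$ is convex and pointed, $P$ has signature $(1,n-1)$. So $K$ is a linear image of the Lorentz cone and has rank one. For $d\ge3$, combine Proposition 5.1 with Corollary 1.2(b). ∎

*Remark 5.1.* The hyperbolicity cones of the elementary symmetric polynomials $\sigma_n,\sigma_{n-1},\dots,\sigma_2$ form a nested chain from the orthant to a cone of revolution [19]. The two ends are the hard and the easy case contrasted in [22]. For $n>d$ the form $\sigma_d$ is irreducible, so Corollary 1.3 shows that hardness holds for every fixed $d\ge3$. It begins one step away from the Lorentz case.

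Degree alone does not cause hardness. The power cone $\{(\alpha,\beta,z):\alpha,\beta\ge0,\ \alpha^3\beta\ge\|z\|^4\}$ has degree four and rank at most three in every dimension. Its copositivity test is therefore in P.

## 6. Concluding remarks.

For products of algebraic cones of bounded degree, the quadratic rank controls the extreme eigenvalue problem from both sides. When it is small, a few derivatives of the defining forms reveal a description by few quadrics. When it is large, the cone has sections that are arbitrary cubic perturbations of a Lorentz cone, and these encode the clique problem.

The results have three limits. We do not decide which families of unbounded but polylogarithmic rank admit polynomial algorithms. The hardness statements concern the exact test, or computing (1.1) to polynomially many bits, and make no claim at a fixed accuracy. Finally, the classification does not cover unbounded degree or general intersections of algebraic cones. We have not tried to optimize the exponents, and Algorithm 3.1 is meant as a complexity bound rather than a numerical method.
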